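# A COVERING THEOREM ON CONVEX SETS THAT IS ASYMPTOTICALLY EXACT IN MEASURE, WITH APPLICATIONS TO SQUARE-ROOT STABILITY AND COMPLEMENTARITY PROBLEMS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We consider a finite-dimensional equation constrained by an arbitrary closed convex set. The mapping is assumed only to be continuous and to have a second-order expansion at a given solution. We give an explicit test for a right-hand side to be attained within distance $t$ of this solution. In every ball of radius $t^2$, the attainable right-hand sides missed by the test occupy a fraction of the ball which tends to zero with $t$. This requires neither conicity of the constraint set nor any kind of 2-regularity. We recover the covering theorem of Arutyunov and Izmailov, and obtain a necessary and sufficient condition for stability, with a square-root estimate, under a set of perturbations of positive density. For second-order regular constraint sets, and for nonlinear complementarity problems, we also find the limit of the rescaled solution sets for almost every direction of perturbation.

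**Key words:** constrained equation; singular solution; covering; 2-regularity; square-root estimate; near-critical values; complementarity problem.

**AMS subject classifications.** 47J05, 49J53, 90C31, 90C33.

## 1 Introduction

Let $\bar u$ be a possibly singular and nonisolated solution of the constrained equation

$$\Phi(u)=0,\quad u\in P, \tag{1.1}$$

where $P\subset\mathbb R^p$ is closed and convex, and $\Phi:P\to\mathbb R^q$ is continuous. We ask for which small $w$ the solution set $S(w)$ of

$$\Phi(u)=w,\quad u\in P, \tag{1.2}$$

has points near $\bar u$. Throughout, the origin is placed at $\bar u$, and we assume that

$$\Phi(u)=\Theta(u)+o(\|u\|^2)\ \text{ as } u\in P \text{ tends to } 0,\qquad \Theta(u)=Au+\tfrac12Q[u,u], \tag{1.3}$$

with $A$ linear and $Q$ symmetric bilinear. For twice differentiable $\Phi$, this holds with $A=\Phi'(\bar u)$ and $Q=\Phi''(\bar u)$.

For smooth $\Phi$, Robinson's condition $0\in\operatorname{int}AP$ implies that all small $w$ are covered [13]. Without it, the usual tool is 2-regularity; see [4, 10] for $P=\mathbb R^p$, and [1] for cones. Our starting point is the following theorem of Arutyunov and Izmailov [2, Theorem 2.2].

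Let $P=K$ be a cone, and let $\Phi$ be twice differentiable near $0$, with $\Phi''$ continuous at $0$. Suppose that $\bar v\in K$, $\|\bar v\|<1$, and

$$\operatorname{span}AK+Q[\bar v,\ \ker A\cap\operatorname{cone}(K-\bar v)]=\mathbb R^q. \tag{1.4}$$

Take $\bar w\in\operatorname{ri}AK$, $\delta>0$, and a closed convex cone $C$ with $C\setminus\{0\}\subset\operatorname{ri}AK$ (or $C=AK$ if $K$ is polyhedral). Then, for all sufficiently small $t>0$, $w^1\in C$ and $w^2\in\mathbb R^q$, problem (1.2) with

$$w=t(A\bar v+w^1)+t^2\left(\tfrac12Q[\bar v,\bar v]+\bar w+w^2\right) \tag{1.5}$$

has a solution in $B(0,t)\cap\operatorname{cone}B(\bar v,\delta)$.

The same authors later obtained sufficient conditions for covering a "large" set when $P$ is not conical [3]. Weaker smoothness was treated in [7]. Recently, Izmailov and Jelitte [9] proved covering results for set-valued mappings under Gfrerer's regularity condition [8], and Roubal [15] proved higher-order results under regularity along a direction. These works impose a regularity condition and exhibit a set which is covered. To our knowledge, it has not been determined how much of the image such sets leave out, nor what can be covered on a general convex set when no regular direction exists.

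We answer both questions at the second-order scale, under the assumptions on $P$ and $\Phi$ in the first paragraph.

- Theorem 2.1, the main result, encloses the image of any compact convex $M\subset P\cap B(0,t)$ between two explicit sets. If the remainder in (1.3) is at most $\varepsilon t^2$ on $M$, these sets differ by a fraction $O(\varepsilon^{1/(q+3)})$ of any ball of radius $t^2$, uniformly in $A$, $P$ and $M$. Hence no other covering theorem can add more than this fraction to our inner set.
- Theorem 2.2 is the limiting form of this result. It locates the solutions, and it contains the theorem quoted above.
- Theorem 2.3 identifies the form of 2-regularity which is necessary and sufficient for square-root stability under a set of perturbations of positive density. It can hold when no fixed direction is usable (Example 2.1).

The exceptional right-hand sides cannot be dispensed with, and the third-order analogue of Theorem 2.1 is false (Example 2.2). We do not treat the general set-valued mappings of [9, 15]. The covering results are in Section 2, and Section 3 applies them to complementarity problems.

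Our notation is as follows. Norms are Euclidean, $B(u,r)$ is a closed ball, and $\operatorname{mes}$ is Lebesgue measure. We write $\operatorname{ri}$, $\operatorname{bd}$ and $T_P(0)$ for the relative interior, the boundary and the tangent cone. Sets converge in the Painlevé–Kuratowski sense. Every sequence of subsets of a Euclidean space has a convergent subsequence, possibly with empty limit [14, Theorem 4.18]. We fix $L\ge1$ such that $\|Q[u,v]\|\le L\|u\|\|v\|$ for all $u,v$.

## 2 Covering results

The first lemma is a standard fixed-point argument; compare [6] and [15, Section 3].

**Lemma 2.1** *Let $M\subset P$ be compact and convex, and let $\|\Phi-\Theta\|\le\eta$ on $M$. Let $u\in M$, $r\ge0$, $\rho\ge0$, $H=(M-u)\cap B(0,\rho)$, and*

$$B\left(0,\ r+\eta+\tfrac12L\rho^2\right)\subset\Theta'(u)H. \tag{2.1}$$

*Then $B(\Theta(u),r)\subset\Phi(u+H)$.*

**Proof.** Fix $w\in B(\Theta(u),r)$. For $h\in H$, the vector $y(h)=w-\Phi(u+h)+\Theta'(u)h$ has norm at most $r+\eta+L\rho^2/2$. Thus the multifunction $h\mapsto\{h'\in H\mid\Theta'(u)h'=y(h)\}$ has nonempty convex values and a closed graph. By Kakutani's theorem it has a fixed point $h$, and then $\Phi(u+h)=w$. ∎

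For $\eta>0$, let $W(M,\eta)$ be the set of values $\Theta(u)$ at those $u\in M$ for which (2.1) holds with $r=0$ and some $\rho\ge0$. This is the test mentioned in the abstract. The set $W(M,\eta)$ is compact, because (2.1) bounds $\rho$ and is preserved under limits.

To show that the test misses little, we need a special case of Yomdin's bound on near-critical values of polynomials [16]; see also [17, Chapter 7]. For $f:\mathbb R^d\to\mathbb R^q$, set

$$\sigma(x)=\min_{\|\lambda\|=1}\|f'(x)^{\mathrm T}\lambda\|.$$

This is the radius of the largest ball centered at $0$ and contained in $f'(x)B(0,1)$.

**Proposition 2.1** *Let $f:\mathbb R^d\to\mathbb R^q$ be a polynomial mapping of degree at most two, with $\|f'\|\le\ell$ on $B(0,d)$. For every $\gamma\in(0,1]$, the set $f(\{x\in B(0,d)\mid\sigma(x)\le\gamma\})$ can be covered by at most $c\gamma^{1-q}$ balls of radius $\gamma$, where $c$ depends only on $d$, $q$ and $\ell$.*

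For $d<q$, this follows from Lipschitz continuity alone. We now state the main result.

**Theorem 2.1** *There exists $c>0$, depending only on $p$, $q$ and $L$, with the following property. Let $t>0$ and $\varepsilon\in(0,1]$, and let $M\subset P\cap B(0,t)$ be a nonempty compact convex set on which $\|\Phi-\Theta\|\le\varepsilon t^2$. Set*

$$W^-=W(M,\varepsilon t^2),\qquad W^+=\Theta(M)+B(0,\varepsilon t^2).$$

*Then*

$$W^-\subset\Phi(M)\subset W^+, \tag{2.2}$$

*and for every $a\in\mathbb R^q$,*

$$\operatorname{mes}\big((W^+\setminus W^-)\cap B(a,t^2)\big)\le c\,\varepsilon^{1/(q+3)}\,t^{2q}. \tag{2.3}$$

*If $\dim M\le q$, in particular if $p=q$, then also*

$$\operatorname{mes}\big((W^+\setminus\Phi(M))\cap B(a,t^2)\big)\le c\,\varepsilon\,t^{2q}. \tag{2.4}$$

**Proof.** The first inclusion in (2.2) follows from Lemma 2.1, and the second is evident. Below, $c$ denotes various constants depending only on $p$, $q$ and $L$.

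*Step 1: normalization.* If a point of $B(a,t^2)$ lies within $\varepsilon t^2$ of $\Theta(u)$ with $u\in M$, then $u$ belongs to the compact convex set

$$M'=\{u\in M\mid\|Au-a\|\le(2+L)t^2\}.$$

Both estimates are trivial when $M'$ is empty or a singleton, so let $d=\dim M'\ge1$. By John's ellipsoid theorem [12], there is an affine bijection $\Lambda$ of $\mathbb R^d$ onto the affine hull of $M'$ such that

$$B(0,1)\subset X:=\Lambda^{-1}(M')\subset B(0,d).$$

Since $\Lambda(B(0,1))\subset B(0,t)$, the linear part of $\Lambda$ has norm at most $t$. Set

$$f(x)=t^{-2}(\Theta(\Lambda x)-a),\qquad \Omega=t^{-2}(W^--a).$$

Then $\|f\|\le2+2L$ on $X$, and $\|f''\|\le L$. In particular, $\sigma$ is $L$-Lipschitz. From $f'(0)x=(f(x)-f(-x))/2$ we get

$$\|f'\|\le\ell:=2+(p+2)L\quad\text{on }B(0,d).$$

Taking $u=\Lambda x$ and $\rho=ts$ in (2.1) gives the implication

$$B(x,s)\subset X,\quad \sigma(x)s\ge\varepsilon+\tfrac12Ls^2\quad\Longrightarrow\quad f(x)\in\Omega. \tag{2.5}$$

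Let $Z=(f(X)+B(0,\varepsilon))\setminus\Omega$, which is a subset of $B(0,\ell)$, and set

$$\gamma=\varepsilon^{1/(q+3)},\qquad\alpha=\frac{8\varepsilon}{\gamma},\qquad\beta=\frac{\gamma}{4L(p+1)^2}.$$

For (2.3), it suffices to prove that $\operatorname{mes}Z\le c\gamma$. If $\alpha>\beta$, then $\gamma^{q+1}>1/(32L(p+1)^2)$ and this estimate is trivial. Assume therefore that $\alpha\le\beta$. Since $\varepsilon\le\gamma$, Proposition 2.1 shows that

$$Z_0=f(\{x\in X\mid\sigma(x)\le\gamma\})+B(0,\varepsilon)$$

has measure at most $c\gamma$.

*Step 2: a segment of $\Omega$ lies near each point of $Z\setminus Z_0$.* Choose a set $E\subset B(0,\ell)\setminus\{0\}$ of at most $c\gamma^{-q}$ vectors such that every point of $B(0,\ell)$ is within $\gamma/8$ of $E$. Let $w\in Z\setminus Z_0$. There is $x\in X$ with $\|w-f(x)\|\le\varepsilon$ and $\sigma(x)>\gamma$. Take $e\in E$ with $\|e+f'(x)x\|\le\gamma/8$. We claim that

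$$w+se\in\Omega\quad\forall\,s\in[\alpha,\beta]. \tag{2.6}$$

Fix such an $s$. By convexity, $B((1-s)x,s)\subset X$. We seek $x'=(1-s)x+h$ with $\|h\|\le s/2$ and $f(x')=w+se$. This equation reads

$$f'(x)h=(w-f(x))+s(e+f'(x)x)-\tfrac12f''[h-sx,\,h-sx].$$

We have $\|h-sx\|\le(p+1)s$, so each of the three terms on the right has norm at most $s\gamma/8$. The operator $f'(x)$ has a linear right inverse of norm at most $1/\gamma$. Applying it to the right-hand side gives a continuous mapping of $B(0,s/2)$ into itself, and Brouwer's theorem yields the required $h$.

Now $B(x',s/2)\subset X$ and $\sigma(x')\ge\gamma-L(p+1)s\ge3\gamma/4$. Hence

$$\sigma(x')\frac s2\ge\frac{3s\gamma}8\ge\varepsilon+\frac{Ls^2}8,$$

and (2.5) gives (2.6).

*Step 3: counting along lines.* For $e\in E$, let $Z_e$ be the Borel set of those $w\in Z$ which satisfy (2.6). Consider a line $\{w_0+\tau e\mid\tau\in\mathbb R\}$. Since $Z_e\cap\Omega=\emptyset$, the parameters of two points of $Z_e$ on this line cannot differ by a number in $[\alpha,\beta]$. Within any interval of length $\beta$, these parameters therefore form a set of diameter at most $\alpha$. Thus $Z_e$ meets the line in a set of length at most

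$$\alpha\|e\|\left(\frac{2\ell}{\beta\|e\|}+1\right)\le\frac{3\ell\alpha}\beta.$$

By Fubini's theorem, $\operatorname{mes}Z_e\le c\varepsilon\gamma^{-2}$. Summing over $E$ and adding $Z_0$, we obtain

$$\operatorname{mes}Z\le c\gamma+c\varepsilon\gamma^{-q-2}=2c\gamma.$$

This proves (2.3).

*Step 4: the case $\dim M\le q$.* If $d<q$, then $\sigma\equiv0$, and Proposition 2.1 with $\gamma=\varepsilon$ gives (2.4). Let $d=q$, and consider the compact set

$$\Delta=f(\operatorname{bd}X)\cup f(\{x\in X\mid\sigma(x)=0\}).$$

The metric projection onto $X$ is nonexpansive and maps the sphere $\operatorname{bd}B(0,d+1)$ onto $\operatorname{bd}X$. Together with Proposition 2.1, this shows that $\Delta$ is covered by at most $c\varepsilon^{1-q}$ balls of radius $\varepsilon$. Hence $\operatorname{mes}(\Delta+B(0,\varepsilon))\le c\varepsilon$.

Take $w\in f(X)+B(0,\varepsilon)$ with $\operatorname{dist}(w,\Delta)>\varepsilon$, and an open ball $O\supset B(w,\varepsilon)$ disjoint from $\Delta$. The set $X\cap f^{-1}(O)$ is nonempty and open, and $f$ is a proper local diffeomorphism from it to $O$. It is therefore a covering map in the topological sense. Since $O$ is simply connected, there is a continuous $\xi:O\to X$ with $f(\xi(y))=y$. The mapping

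$$y\mapsto w+y-t^{-2}\big(\Phi(\Lambda\xi(y))-a\big)$$

takes $B(w,\varepsilon)$ into itself. At a fixed point, $\Phi(\Lambda\xi(y))=a+t^2w$. This proves (2.4). ∎

By (1.3), the theorem applies to $M=P\cap B(0,t)$ with $\varepsilon\to0$ as $t\to0$. If $\Phi''$ exists and is Lipschitz-continuous near $0$, one can take $\varepsilon=O(t)$.

We next pass to the limit. Given $t_k\to0+$ and arbitrary $a_k\in\mathbb R^q$, define the closed convex sets

$$G_k=\{(v,b)\in\mathbb R^p\times\mathbb R^q\mid t_kv\in P,\ \ t_kAv=a_k+t_k^2b\},$$

and the mapping $\Psi(v,b)=b+\tfrac12Q[v,v]$. Then $\Theta(t_kv)=a_k+t_k^2\Psi(v,b)$ on $G_k$. After passing to a subsequence, $G_k$ always converges to a closed convex set $G$. Call $g\in G$ *regular* if

$$0\in\operatorname{int}\Psi'(g)(G-g).$$

Set

$$\hat S(w)=\left\{v\mid\left(v,\ w-\tfrac12Q[v,v]\right)\in G\right\},$$

and let $\hat S_0(w)$ consist of those $v\in\hat S(w)$ for which this pair is regular.

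**Theorem 2.2** *Let $G_k\to G$ and $w_k\to w$, and set $S_k=t_k^{-1}S(a_k+t_k^2w_k)$. Then*

$$\hat S_0(w)\subset\liminf_kS_k\subset\limsup_kS_k\subset\hat S(w). \tag{2.7}$$

*For all $w$ outside a null set depending only on $G$ and $Q$, the set $\hat S_0(w)$ is dense in $\hat S(w)$, and hence $S_k\to\hat S(w)$.*

**Proof.** Let $v_k\in S_k$ tend to $v$ along a subsequence. By (1.3), $(v_k,b_k)\in G_k$ with $b_k=w_k-Q[v_k,v_k]/2+o(1)$. This gives the last inclusion.

Let $g=(v,b)$ be regular, with $\Psi(g)=w$. Choose $r>0$ and finitely many $g^i\in G$ such that $B(0,2r)\subset\operatorname{conv}\{\Psi'(g)(g^i-g)\}$. Take $g_k=(v_k,b_k)\to g$ and $g_k^i=(v_k^i,b_k^i)\to g^i$, all in $G_k$. Comparing support functions, we see that for large $k$ the convex hull of the vectors

$$\Psi'(g_k)(g_k^i-g_k)=t_k^{-2}\,\Theta'(t_kv_k)(t_kv_k^i-t_kv_k)$$

contains $B(0,r)$. Let $R>0$ bound all $\|v_k\|$ and $\|v_k^i\|$, and set $M_k=P\cap B(0,Rt_k)$ and $u_k=t_kv_k$. By convexity, for every $s\in(0,1]$,

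$$B(0,srt_k^2)\subset\Theta'(u_k)\big((M_k-u_k)\cap B(0,2sRt_k)\big).$$

If $s\le r/(4LR^2)$, then $\rho=2sRt_k$ satisfies $L\rho^2/2\le srt_k^2/2$. Moreover, both $\max_{M_k}\|\Phi-\Theta\|$ and $\|a_k+t_k^2w_k-\Theta(u_k)\|$ are $o(t_k^2)$. Lemma 2.1 now gives $\operatorname{dist}(v_k,S_k)\le2sR$ for large $k$. Since $s$ can be arbitrarily small, the first inclusion follows.

Finally, let $N$ be a nonempty intersection of $G$ with a closed ball having rational center and radius. Apply Theorem 2.1 in $\mathbb R^{p+q}$, with $\Psi$ in place of both $\Phi$ and $\Theta$, with $M=N$, and with a fixed $t$ such that $N\subset B(0,t)$. Every point of the resulting set $W^-$ is the image of a regular point of $G$ lying in $N$. Letting $\varepsilon\to0$ in (2.3), we find that the same is true of almost every point of $\Psi(N)$. There are countably many sets $N$, and outside the union of the corresponding null sets, $\hat S_0(w)$ is dense in $\hat S(w)$. ∎

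**Remark 2.1** The first inclusion in (2.7) contains [2, Theorem 2.2], with continuity and (1.3) in place of twice differentiability. Indeed, suppose that its conclusion fails along sequences $t_k\to0+$, $w_k^1\to0$ in $C$, and $w_k^2\to0$. By the linear open mapping theorem on cones [2, Theorem 2.1], there are $v_k^1\in K$ with $Av_k^1=w_k^1$ and $\|v_k^1\|=O(\|w_k^1\|)$.

Set $a_k=t_kA(\bar v+v_k^1)$. If $v,h\in K$ and $Av=A\bar v$, then $(v+v_k^1+t_kh,\ Ah)\in G_k$. Thus any subsequential limit $G$ contains $(K\cap(\bar v+\ker A))\times AK$. At $g=(\bar v,\bar w)$, the conic hull of the convex set $\Psi'(g)(G-g)$ then contains the left-hand side of (1.4), so $g$ is regular. By (2.7), along the subsequence the right-hand sides (1.5) are attained at points $t_k\bar v+o(t_k)$, a contradiction.

We turn to stability of $\bar u$. For $c>0$, consider the closed set

$$\mathcal W_c=\{w\in\mathbb R^q\mid S(w)\cap B(0,c\|w\|^{1/2})\ne\emptyset\}$$

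of perturbations for which a square-root estimate holds, and let

$$\mu_c(t)=t^{-2q}\operatorname{mes}(\mathcal W_c\cap B(0,t^2)).$$

The set $\mathcal W_c$ has positive lower (upper) density at $0$ if the lower (upper) limit of $\mu_c(t)$ as $t\to0+$ is positive. Define

$$Y=\operatorname{span}AP,\qquad V_t=\{v\in B(0,1)\mid tv\in P,\ \|Av\|\le t\}.$$

Let $\mathcal V$ be the family of all limits of sequences $V_{t_k}$ with $t_k\to0+$. Its members are compact convex subsets of $K_0=\ker A\cap T_P(0)$, and they contain $0$.

**Theorem 2.3** *The set $\mathcal W_c$ has positive lower density at $0$ for some $c>0$ if and only if every $V\in\mathcal V$ satisfies*

$$Y+Q[v,\ \operatorname{span}V]=\mathbb R^q\quad\text{for some }v\in V. \tag{2.8}$$

*It has positive upper density at $0$ for some $c>0$ if and only if at least one $V\in\mathcal V$ satisfies* (2.8).

**Proof.** Take $a_k=0$ and a sequence $t_k\to0+$ such that $G_k\to G$. For $R\ge1$, let $G_k^R$ and $G^R$ be the intersections of these sets with $B(0,R)\times B(0,R)$. Since $G_k$ and $G$ are convex and contain $0$, we have $G_k^R\to G^R$ in the Hausdorff metric. In particular, $V_{t_k}$ converges to the projection $V$ of $G^1$ onto $\mathbb R^p$. Every member of $\mathcal V$ arises in this way.

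We have $G\subset\mathbb R^p\times Y$. Also $(0,Ah)\in G$ for every $h\in P$, because $(t_kh,Ah)\in G_k$ when $t_k\le1$. Consequently,

$$\operatorname{span}G=\operatorname{span}G^1=\operatorname{span}V\times Y.$$

The restriction of $\Psi$ to this subspace is a submersion at $(v,b)$ exactly when the equality in (2.8) holds. The set of $v\in\operatorname{span}V$ at which this equality fails is algebraic. Since $V$ has nonempty interior in its span, this set is nowhere dense in $\operatorname{span}V$ if (2.8) holds, and is all of $\operatorname{span}V$ otherwise.

Suppose that (2.8) fails. By Sard's theorem, the compact sets $\Psi(G^R)$ are null. Fix $c$, and set $R=2+Lc^2$. Every $w\in\mathcal W_c\cap B(0,t_k^2)$ equals $\Phi(t_kv)$ with $t_kv\in P$ and $\|v\|\le c$. For $b=Av/t_k$, we have $\Psi(v,b)=t_k^{-2}w+o(1)$ uniformly in $w$, so $(v,b)\in G_k^R$ for large $k$. Thus $t_k^{-2}(\mathcal W_c\cap B(0,t_k^2))$ lies in an $o(1)$-neighborhood of $\Psi(G^R)$, and

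$$\mu_c(t_k)\to0\quad\text{for every }c. \tag{2.9}$$

Suppose that (2.8) holds. Then there is $g\in\operatorname{ri}G^1$ at which the restriction of $\Psi$ is a submersion and $0<\|\Psi(g)\|<1$. This point is regular. There exists $\theta>0$ such that

$$t_k^2B(\Psi(g),\theta)\subset\Phi(P\cap B(0,2t_k))$$

for all large $k$, since otherwise (2.7) would fail along a subsequence. Reducing $\theta$, we may assume that $B(\Psi(g),\theta)\subset B(0,1)\setminus\{0\}$. It follows that

$$\liminf_k\mu_c(t_k)>0\quad\text{for some }c. \tag{2.10}$$

Every sequence $t_k\to0+$ has a subsequence of the kind just considered. Hence (2.9) and (2.10) give the assertion on upper density, and the necessity in the assertion on lower density.

For sufficiency, suppose that every $\mathcal W_c$ has lower density zero. Choose $t_k\to0+$ with $\mu_k(t_k)\to0$. Since $\mu_c$ is nondecreasing in $c$, (2.9) holds. After passing to a subsequence, we obtain $V\in\mathcal V$ for which (2.10), and therefore (2.8), fails. ∎

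For many constraint sets, the limit $G$ is unique and can be computed. Let

$$T^2(v)=\{h\mid\operatorname{dist}(tv+\tfrac12t^2h,\ P)=o(t^2)\text{ as }t\to0+\}.$$

The set $P$ is *second-order regular* at $0$ if $\operatorname{dist}(h_k,T^2(v))\to0$ whenever $v\in T_P(0)$, $t_k\to0+$, $t_kh_k\to0$ and $t_kv+t_k^2h_k/2\in P$. In particular, $T^2(v)$ is then nonempty for every $v\in T_P(0)$. Every closed convex cone has this property at its vertex. Polyhedra, second-order cones and semidefinite cones have it at every point [5, Chapter 3].

**Corollary 2.1** *Let $P$ be second-order regular at $0$, and define the cone*

$$D=\tfrac12\bigcup_{v\in K_0}\big(Q[v,v]+\operatorname{cl}AT^2(v)\big).$$

(a) *For almost every $w\in\mathbb R^q$, as $\tau\to0+$ and $w'\to w$,*

$$\tau^{-1/2}S(\tau w')\to\{v\in K_0\mid2w-Q[v,v]\in\operatorname{cl}AT^2(v)\}.$$

(b) *The contingent cone to every $\mathcal W_c$ at $0$ is contained in $D$. There is an open cone $D_0\subset D$ with $\operatorname{mes}(D\setminus D_0)=0$ such that every closed cone contained in $D_0\cup\{0\}$ lies, near $0$, in some $\mathcal W_c$.*

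(c) *Some $\mathcal W_c$ contains, near $0$, a cone with nonempty interior if and only if*

$$Y+Q[v,\ \operatorname{span}K_0]=\mathbb R^q\quad\text{for some }v\in K_0. \tag{2.11}$$

*If* (2.11) *fails, every $\mathcal W_c$ has density zero at $0$.*

**Proof.** We first show that for $a_k=0$ and any $t_k\to0+$,

$$G_k\to G=\{(v,b)\mid v\in K_0,\ 2b\in\operatorname{cl}AT^2(v)\}.$$

For $v\in K_0$ and $h\in T^2(v)$, points $t_kv+t_k^2h/2+o(t_k^2)\in P$ give elements of $G_k$ tending to $(v,Ah/2)$. Hence $G\subset\liminf G_k$. Conversely, let $(v_k,b_k)\in G_k$ tend to $(v,b)$ along a subsequence. Then $v\in K_0$, and $h_k=2(v_k-v)/t_k$ satisfies $Ah_k=2b_k$ and $\operatorname{dist}(h_k,T^2(v))\to0$. Thus $(v,b)\in G$.

Assertion (a) now follows from Theorem 2.2. So does the first claim in (b), because $D=\Psi(G)$.

Let $D_0$ be the image under $\Psi$ of the regular points of $G$. By Theorem 2.2, $D\setminus D_0$ is null. The set $D_0$ is a cone, since $G$ is invariant under $(v,b)\mapsto(sv,s^2b)$ for $s>0$. It is open, because regularity persists at nearby points of $G$, and $\Psi|_G$ is open at regular points by Lemma 2.1 applied to $\Psi$. If the remaining claim in (b) failed, there would be unit vectors $w_k\to w\in D_0$ and $t_k\to0+$ with $t_k^2w_k\notin\mathcal W_k$. This contradicts (2.7).

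Finally, the projection of $G$ onto $\mathbb R^p$ is $K_0$. Hence $\mathcal V$ consists of one set $V$, and $\operatorname{span}V=\operatorname{span}K_0$. By the proof of Theorem 2.3, condition (2.11) is equivalent to (2.8), and it implies that $D_0\ne\emptyset$. Assertion (c) follows from (b) and Theorem 2.3. ∎

The cone $D$ is akin to the second-order Studniarski derivatives studied in [11], and the outer estimate in (b) is elementary. The point of (b) is that almost all of $D$ is covered.

**Remark 2.2** If $P=K$ is a cone, then $T^2(v)=\operatorname{cl}(K+\mathbb Rv)$ for $v\in K$, so

$$D=\operatorname{cl}AK+\{\tfrac12Q[v,v]\mid v\in\ker A\cap K\}.$$

For $\bar v\in K_0$, the cone $\ker A\cap\operatorname{cone}(K-\bar v)$ is contained in $\operatorname{span}K_0$, and equals it when $\bar v\in\operatorname{ri}K_0$. Therefore (2.11) is equivalent to (1.4) holding with some $\bar v\in K_0$. Thus the hypothesis of [2, Corollary 2.2] is also necessary for covering a cone with nonempty interior near $0$ with a square-root estimate.

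**Remark 2.3** If (2.11) fails, the data in (1.3) cannot guarantee covering of a "large" set even without an estimate. Let $\pi$ be the orthogonal projector onto $\operatorname{span}K_0$. Define $n(0)=0$, and for $u\ne0$,

$$\chi(u)=\min\left\{1,\ \max\left\{0,\ 2-\frac{\|Au\|}{\|u\|^{3/2}}\right\}\right\},\qquad n(u)=u-\chi(u)(u-\pi u).$$

If $u\in P$ tends to $0$ with $\chi(u)>0$, then $u/\|u\|$ accumulates only in $K_0$. Hence the continuous mapping $\tilde\Phi(u)=Au+Q[n(u),n(u)]/2$ satisfies (1.3).

Where $\chi=1$, its values on $P$ lie in $\Psi(\operatorname{span}K_0\times Y)$. This cone contains $Y$. It is semialgebraic and null, so its closure is null as well. Where $\chi<1$ and $u\in P$ is small, $\operatorname{dist}(\tilde\Phi(u),Y)=O(\|\tilde\Phi(u)\|^{4/3})$. Thus, for small $\delta>0$, the contingent cone to $\tilde\Phi(P\cap B(0,\delta))$ at $0$ is null.

The next example shows why Theorem 2.3 needs a family of limit sets rather than a single direction.

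**Example 2.1** For $r\in(0,1/3]$, let $e(r)\in\mathbb R^2$ be the unit vector with polar angle $\ln\ln(1/r)$. Let $P\subset\mathbb R^2\times\mathbb R$ be the closed convex hull of the points $(re(r),y)$ with $y\ge r^2$. Let $\Phi$ satisfy (1.3) with $\Theta(x,y)=(y,\|x\|^2)$. Note that $\ker A\cap P=\{0\}$.

Take $a_k=0$ and $t_k\to0+$ with $e(t_k)\to e$. We claim that $G_k$ converges to

$$G=\{((\rho e,0),\ (b_1,0))\mid\rho\ge0,\ b_1\ge\rho^2\}.$$

These points are limits of elements of $G_k$, because $e(\rho t_k)\to e$ for every $\rho>0$. For the converse, consider a convex combination $(x,y)$ of the generating points with $y\le Rt^2$, and fix $m>1$. The terms with $r<t/m$ contribute at most $t/m$ to $x$ in norm, and those with $r>mt$ contribute at most $Rt/m$. For the remaining terms, $e(r)-e(t)\to0$ uniformly as $t\to0$. Hence $\operatorname{dist}(x/t,\mathbb R_+e(t))\to0$. Together with the inequality $y\ge\|x\|^2$ on $P$, this proves the claim.

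Points of $G$ with $\rho>0$ and $b_1>\rho^2$ are regular. Let $w_1>w_2>0$. Theorem 2.2, applied along subsequences, shows that for all small $\tau>0$ the set $S(\tau w)$ contains a point

$$\big(\sqrt{\tau w_2}\,e(\sqrt\tau),\ 0\big)+o(\sqrt\tau),$$

and that all solutions of size $O(\sqrt\tau)$ have this form. So an open cone of directions is covered with a square-root estimate, while these solutions wind around the vertical axis infinitely many times. No theorem that places them along a fixed direction can give this conclusion.

Moreover, for $\Phi=\Theta$, the restriction of $\Phi$ to $P$ is not open at the points $(re(r),r^2)$, since $\Phi_1-\Phi_2$ attains its minimum there. These points approach $0$ along every direction of $\ker A$. Hence any condition that forces metric regularity throughout a directional neighborhood of such a direction fails as well.

**Example 2.2** The exceptional directions in Corollary 2.1 are unavoidable. For $P=\mathbb R^2$ and $\Phi(u)=(u_1^2,\ u_2^2+u_1^4)$, the direction $w=(1,0)$ belongs to $D$, but $S(\tau w)=\emptyset$ for all $\tau>0$.

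The restriction to second order is also essential. Let $x_j=j^{-3}$, and let $P\subset\mathbb R^2$ be the closed convex hull of the points $(x_j,y)$ with $y\ge x_j^2$, $j\ge1$. The mapping $\Phi(x,y)=(x^3,\ y-x^2)$ equals its third-order Taylor polynomial. For $x\in[x_{j+1},x_j]$,

$$(x^3,z)\in\Phi(P)\iff z\ge(x-x_{j+1})(x_j-x).$$

For $x\in[t/2,t]$, the gaps between the nodes are of exact order $t^{4/3}$. Thus every point $(x^3,z)$ of the rectangle $t^3([1/8,1]\times[0,1])$ lies within $O(t^{10/3})=o(t^3)$ of $\Phi(P\cap B(0,2t))$. However, it can belong to $\Phi(P)$ only if $x$ is within $O(t^{5/3})$ of a node. Only a fraction $O(t^{1/3})$ of the rectangle is covered. Hence Theorem 2.1 has no analogue with a cubic $\Theta$ and with $t^3$ in place of $t^2$, even for $p=q=2$.

## 3 Complementarity problems

Consider the perturbed nonlinear complementarity problem

$$z\ge0,\quad F(z)-y\ge0,\quad\langle z,\ F(z)-y\rangle=0, \tag{3.1}$$

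with $F:\mathbb R^s\to\mathbb R^s$, and denote its solution set by $\operatorname{Sol}(y)$. For $\bar z\in\operatorname{Sol}(0)$, let

$$I_0=\{i\mid\bar z_i=F_i(\bar z)=0\},\quad I_1=\{i\mid\bar z_i>0\},\quad I_2=\{i\mid F_i(\bar z)>0\}.$$

We use the decomposition into branches from [2, Section 3]. For $J\subset I_0$, let $K_J$ be the polyhedral cone of pairs $(\zeta,\nu)\in\mathbb R^s\times\mathbb R^s$ whose subvectors satisfy

$$\zeta_J\ge0,\quad\nu_{I_1\cup J}=0,\quad\zeta_{I_2\cup(I_0\setminus J)}=0,\quad\nu_{I_0\setminus J}\ge0.$$

Define also the polyhedral cones

$$Z_J=\{\zeta\mid(\zeta,F'(\bar z)\zeta)\in K_J\},\qquad N_J=\{F'(\bar z)\zeta-\nu\mid(\zeta,\nu)\in K_J\}.$$

**Proposition 3.1** *Let $F$ be continuous, and twice differentiable at $\bar z\in\operatorname{Sol}(0)$.*

(a) *For almost every $y\in\mathbb R^s$, as $\tau\to0+$ and $y'\to y$,*

$$\frac{\operatorname{Sol}(\tau y')-\bar z}{\sqrt\tau}\ \to\ \bigcup_{J\subset I_0}\left\{\zeta\in Z_J\ \middle|\ y-\tfrac12F''(\bar z)[\zeta,\zeta]\in N_J\right\}. \tag{3.2}$$

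(b) *The estimate $\operatorname{dist}(\bar z,\operatorname{Sol}(y))\le c\|y\|^{1/2}$ holds, with some $c$, for all small $y$ in some cone with nonempty interior if and only if there exist $J\subset I_0$ and $\zeta\in Z_J$ such that*

$$\operatorname{span}N_J+F''(\bar z)[\zeta,\ \operatorname{span}Z_J]=\mathbb R^s.$$

*Otherwise, for every $c$, the set of $y$ satisfying this estimate has density zero at $0$.*

**Proof.** Set $\Phi(\zeta,\nu)=F(\bar z+\zeta)-F(\bar z)-\nu$. For small $\zeta$ and $y$, the point $\bar z+\zeta$ solves (3.1) if and only if $\Phi(\zeta,\nu)=y$ and $(\zeta,\nu)\in K_J$ for some $\nu$ and $J$. In this case $\|\nu\|=O(\|\zeta\|+\|y\|)$. Hence square-root estimates for $\zeta$ and for $(\zeta,\nu)$ are equivalent, and limits of the rescaled solution sets commute with the projection onto $\zeta$. Apply Corollary 2.1 and Remark 2.2 to each $K_J$. Both assertions follow, since finite unions preserve set convergence, null sets and zero density. ∎

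Sufficiency in (b) corresponds to [2, Propositions 3.2 and 3.3]. What is added here is the necessity and the formula (3.2), which requires neither isolatedness of $\bar z$ nor any regularity condition.

**Example 3.1** Let $\bar z=(1,0)$, and let $F$ be twice differentiable with

$$F(z)=\big((z_1-1)^2+(z_1-1)z_2,\ (z_1-1)^2\big)+o(\|z-\bar z\|^2).$$

With zero remainder, this is [2, Example 3.4]. Here $I_1=\{1\}$ and $I_0=\{2\}$, and for almost every $y$ the limit in (3.2) is made up as follows.

1. For $J=\emptyset$, we have $Z_J=\mathbb R\times\{0\}$ and $N_J=\{0\}\times\mathbb R_-$. This branch contributes the points $(\pm\sqrt{y_1},0)$ when $y_1>\max\{0,y_2\}$.
2. For $J=\{2\}$, we have $Z_J=\mathbb R\times\mathbb R_+$ and $N_J=\{0\}$. This branch contributes the point $\operatorname{sign}(y_1-y_2)\,(\sqrt{y_2},\ (y_1-y_2)/\sqrt{y_2})$ when $y_2>0$.

Thus, whatever the remainder, $\bar z$ is stable with a square-root estimate along almost every direction outside $\mathbb R_-^2$, and along almost no direction inside it.
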